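\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}(1)}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Cost of Training Attention:\\ A Sharp Width Threshold for Convergence on Noisy Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke, Liang, Shi, Song and Yang study a two-layer attention network trained on $n$ time series of length $d$. Their main theorem assumes that the least eigenvalue $\lambda$ of the neural tangent kernel is positive. It asserts convergence at a width polynomial in $1/\lambda$, together with \emph{asymmetric learning}: each hidden weight acquires the sign of its output weight. We replace it with an unconditional theorem and a matching lower bound. For a fixed positive noise level and $3\le d\le\poly(n)$, the width needed for convergence is $\exp(\Theta(n/\log n))$. Above this threshold, $\lambda=\exp(-\Theta(n/\log n))$, and gradient descent fits the data in $\exp(\Theta(n/\log n))$ steps. Below it, no choice of weights fits the data. We also show that the asymmetric learning claim is false: at every time, the two signs agree with probability $1/2+O(1/n)$. The main step is a lower bound on $\lambda$, which we obtain from the motion of the complex zeros of the softmax denominator.
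\end{abstract}

\section{Introduction}

Transformers are widely used to forecast time series \cite{informer,patchtst}, yet one-layer linear models often match or beat them \cite{zczx}. To explain this, Ke, Liang, Shi, Song and Yang \cite{ke} analyze the network
\begin{align*}
f(x,w,a):=\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle{\sf softmax}(w_rx_d\,x),\,x\big\rangle,\qquad x\in\R^d,
\end{align*}
on $n$ sequences drawn from a noisy state space model. The weights $w_r$ are trained and the signs $a_r$ are fixed.

Their convergence theorem measures width and running time in terms of the least eigenvalue $\lambda$ of the neural tangent kernel (NTK). They do not estimate $\lambda$. The theorem therefore does not say how wide the network must be as a function of $n$, or whether any width suffices.

We answer both questions. One head is, up to scaling, the logarithmic derivative of the exponential sum $\sum_ke^{wx_dx_k}$, so it is governed by the complex zeros of that sum. These zeros lie near the imaginary axis. As a result, each multiplicative scale of the weight $w$ can fit only about $\log m$ labels, and only $O(\log n)$ scales matter. The harder direction is to show that $\Omega(\log n)$ scales can be used independently. The two directions together give the threshold $\log m\asymp n/\log n$.

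Our contributions, for a fixed positive noise level and $3\le d\le\poly(n)$, are the following.
\begin{itemize}
\item Gradient descent converges linearly at every width $m\ge\exp(Cn/\log n)$, with no assumption on the kernel or on the initial output (Theorem~\ref{thm:main}). At these widths $\lambda=\exp(-\Theta(n/\log n))$ (Theorem~\ref{thm:kernel}).
\item The width and the number of steps are both optimal up to the constant in the exponent. The width lower bound holds for every training algorithm (Theorem~\ref{thm:lower}).
\item The probability that $w_r(t)$ has the sign of $a_r$ is $1/2+O(1/n)$ for all $t$. This refutes the second half of the main theorem of \cite{ke}.
\end{itemize}

\section{Related Work}

\paragraph{Convergence of Attention Networks.}
The NTK was introduced in \cite{jgh}. Convergence under a positive least eigenvalue is standard \cite{dzps,os,cob}, and our Lemma~\ref{lem:gd} follows the path-length argument of \cite{os}. Wu et al.\ \cite{wlcc} prove convergence for shallow transformers with high-dimensional tokens. Deora et al.\ \cite{dgtt} need only polylogarithmically many heads for classification under realizability conditions. Arda, Cayci and Eryilmaz \cite{ace} analyze projected gradient descent at a width logarithmic in $n$, for targets of bounded norm in the kernel space. Like them, we avoid a dependence on the sequence length by writing softmax derivatives as moments. These results do not cover the interpolation of noisy labels with scalar tokens.

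\paragraph{Positivity and Decay of the Kernel.}
The closest work on the kernel assumption is by Barboni, de Hoop, Furuya and Peyr\'e \cite{bhfp}. In a mean-field model, they show that injectivity of the attention NTK is equivalent to linear independence of log-sum-exp functions modulo affine functions, and they verify this for generic tokens. Theorem~\ref{thm:kernel} is a quantitative counterpart for the model of \cite{ke}. In the other direction, smoothness is known to force fast eigenvalue decay and slow fitting of noise \cite{mb,belkin,psg}. Theorem~\ref{thm:lower} uses this approximation idea, uniformly over unbounded weights. We know of no earlier matching bounds on $\lambda$ or on the width for this model.

\paragraph{Analytic Tools.}
The location of the zeros of exponential sums is a classical subject; see the survey \cite{hitw}. Chen, De and Servedio \cite{cds} use the zeros of a moment generating function to bound cumulants from below. We also borrow the separation of ridge functions by directional derivatives \cite{ds}, the control of a least singular value by leave-one-out distances \cite{rv}, and the multivariate Remez inequality \cite{bg}.

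\section{Background: The Conditional Convergence Theorem}\label{sec:background}

The main theorem of \cite{ke} is their Theorem~5.2, stated formally as Theorem~I.1. It assumes that $\lambda>0$ and that the initial network vanishes on the training set. Let $B$ be their logarithmic bound on the data, let $\delta\in(0,0.1)$, and let $D=\max\{1,\sqrt{\log(m/\delta)}\}$. Under the conditions
\begin{align}\label{eq:old}
m\ge\lambda^{-3}n^7d^2\poly(e^{B^2},e^D),\qquad \eta\le\frac{\lambda}{n^4d\,\poly(e^{B^2},e^D)}
\end{align}
on the width and the step size, the theorem makes two assertions.
\begin{enumerate}
\item[(i)] The loss is at most $\epsilon$ after $O((\eta\lambda)^{-1}\log(nB^2/\epsilon))$ steps.
\item[(ii)] For all large $t$, $\Pr[a_rw_r(t)>0\mid a_r]\ge1-\delta$.
\end{enumerate}
We strengthen (i) and correct (ii). The argument for (ii) rests on Lemma~I.3 of \cite{ke}, which bounds the gradient away from zero at all times. That is incompatible with the loss tending to zero. The proof of that lemma treats the network outputs as small throughout training, whereas they converge to the labels.

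\section{Preliminary: Problem Definition}

Section~\ref{sec:data} describes the data, and Section~\ref{sec:model} describes the network and its training.

\subsection{Task and Data}\label{sec:data}

Fix $\sigma\in(0,1]$ and $\beta\ge1$. We assume that $3\le d\le n^\beta$ and that $n$ is large in terms of $\sigma$ and $\beta$. All constants depend only on $\sigma$ and $\beta$. We write
\begin{align*}
N:=\frac n{\log n},\qquad B:=4\sqrt{\log(nd)} .
\end{align*}

\begin{definition}[Data]\label{def:data}
Let $\mathcal P_1,\dots,\mathcal P_{d+1}$ be vectors of norm at most one in a Euclidean space of any dimension. To draw a sample, draw a standard Gaussian state $h$ and independent noise $\xi\sim\mathcal N(0,\sigma^2I_{d+1})$. Put $u_k:=\langle\mathcal P_k,h\rangle$ and $(x,y):=u+\xi\in\R^d\times\R$. The training set consists of $n$ independent samples $(x_i,y_i)$.
\end{definition}

This includes the residual state space model of \cite{ke} with positive noise. We need none of its conditions on the inner products of the $\mathcal P_k$.

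\subsection{Model and Training}\label{sec:model}

\noindent{\bf Model.} Denote one head and its derivative by
\begin{align*}
g(w,x):=\langle{\sf softmax}(wx_d\,x),x\rangle,\qquad\phi(w,x):=\partial_wg(w,x).
\end{align*}

\noindent{\bf Initialization.} Our results hold for both of the following schemes. In the \emph{independent} scheme, all $w_r(0)\sim\mathcal N(0,1)$ and all uniform signs $a_r$ are independent. In the \emph{mirrored} scheme, $m$ is even, the first $m/2$ heads are drawn in this way, and the others are copies with the opposite $a_r$. Mirroring is the usual way to obtain the zero initial output assumed in \cite{ke}.

\medskip\noindent{\bf Training.} The loss is $L(w):=\frac12\sum_i(f(x_i,w,a)-y_i)^2$. We run $w(t+1)=w(t)-\eta\nabla L(w(t))$ and write $L(t):=L(w(t))$. The step size is any number with
\begin{align*}
0<\eta\le\eta_0:=\frac1{5nB^6}.
\end{align*}

\section{Training Convergence without Asymmetric Learning}

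Section~\ref{sec:ntk} determines the least eigenvalue of the kernel. Section~\ref{sec:conv} deduces the main theorem.

\subsection{Neural Tangent Kernel}\label{sec:ntk}

The kernel at initialization is the same as in \cite{ke}:
\begin{align*}
H_{ij}:=\frac1m\sum_{r=1}^m\phi(w_r(0),x_i)\,\phi(w_r(0),x_j),\qquad\lambda:=\lambda_{\min}(H).
\end{align*}

\begin{theorem}[Least eigenvalue]\label{thm:kernel}
There are constants $c,C_1>0$ such that for each $m\ge e^{C_1N}$, with probability $1-O(n^{-2})$,
\begin{align*}
e^{-C_1N}\le\lambda\le e^{-cN}.
\end{align*}
\end{theorem}

\begin{proof}[Proof sketch]
The upper bound is part of Theorem~\ref{thm:lower}. For the lower bound, we show that the feature $\phi(\cdot,x)$ of a typical sample is far from any fixed $n$-dimensional space. A linear functional of this feature is, up to a factor $x_d$, a sum $\sum_\zeta G'(\zeta)$. Here $G$ is rational and $\zeta$ runs over the zeros of the softmax denominator. We build $G$ from $\Theta(\log n)$ pieces of degree $O(N)$, one for each scale. This gives $3n$ degrees of freedom at a cost of only $e^{O(N)}$. Different zeros respond to a perturbation of $x$ through different linear forms, so their contributions cannot all cancel. A Remez inequality converts this into a probability bound. The few atypical samples are treated by a cruder argument. Appendices~\ref{app:zeros} and~\ref{app:kernel} give the proof.
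\end{proof}

The next lemma holds for arbitrary bounded data. It improves \eqref{eq:old} in $n$, $d$ and $\lambda$, and it has no exponential factors. The proof is in Appendix~\ref{app:gd}.

\begin{lemma}[Convergence in terms of $\lambda$]\label{lem:gd}
Fix any data with $\|x_i\|_\infty,|y_i|\le B$, where in this lemma $B\ge1$ is arbitrary. Let $\eta\le1/(5nB^6)$. With probability at least $1-2ne^{-B^2/2}$:
\begin{itemize}
\item Part 1. $L(0)\le2nB^4$, and $\|w(t)-w(0)\|_2\le\sqrt t$ for all $t$.
\item Part 2. If $\lambda>0$ and $m\ge2^{10}B^{14}n^2\lambda^{-2}$, then for all $t$,
\begin{align*}
L(t)\le(1-\eta\lambda/4)^tL(0),\qquad\|w(t)-w(0)\|_\infty\le\frac{16B^5n}{\lambda\sqrt m}.
\end{align*}
\end{itemize}
\end{lemma}

\subsection{Training Convergence at the Optimal Width}\label{sec:conv}

\begin{theorem}[Main result]\label{thm:main}
There is a constant $C$ such that the following holds for each $m\ge\exp(Cn/\log n)$ and each $\eta\le\eta_0$.
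\begin{itemize}
\item Part 1. With probability at least $1-1/n$, for all $t\ge0$,
\begin{align*}
L(t)\le2nB^4\big(1-\eta e^{-Cn/\log n}\big)^t,\qquad\|w(t)-w(0)\|_\infty\le m^{-1/4}.
\end{align*}
In particular, for $\eta=\eta_0$ and $\epsilon\le1/2$, the loss is at most $\epsilon$ after $e^{O(n/\log n)}\log(1/\epsilon)$ steps.
\item Part 2. Uniformly in $r\in[m]$ and $t\ge0$,
\begin{align*}
\Pr[a_rw_r(t)>0\mid a_r]=\tfrac12+O(1/n).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Part 1 follows by inserting Theorem~\ref{thm:kernel} into Lemma~\ref{lem:gd}. A weight that moves by at most $m^{-1/4}$ rarely changes sign, which gives Part 2. See Appendix~\ref{app:main}.
\end{proof}

\noindent{\bf Failure of Asymmetric Learning.} Fix a large $n$. Since $e^D=m^{o(1)}$ as $m\to\infty$, Theorem~\ref{thm:kernel} shows that \eqref{eq:old} holds with high probability once $m$ is large and $\eta$ is small. Mirroring gives zero initial output. The hypotheses of \cite{ke} are then met, and assertion (ii) of Section~\ref{sec:background} would give a probability of at least $0.9$. By Part 2 that probability is close to $1/2$.

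\section{Attention Fails to Fit the Data below the Threshold}

Neither the width nor the running time in Theorem~\ref{thm:main} can be improved beyond the constant in the exponent.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is a constant $c>0$ such that for each $m$ and each $\eta\le\eta_0$, with probability $1-O(n^{-2})$:
\begin{itemize}
\item Part 1. If $m\le\exp(cn/\log n)$, then $L(w)\ge\sigma^2n/20$ for all $w\in\R^m$ and all $a\in\{\pm1\}^m$.
\item Part 2. At any width, $L(t)\ge\sigma^2n/20$ for all $t\le\exp(cn/\log n)$.
\item Part 3. At any width, $\lambda\le\exp(-cn/\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
On half of the samples, a head is within $e^{-\Omega(N)}$ of a piecewise polynomial in $w$ with $O(\log n)$ common pieces and $n/4$ coefficients in total. All heads are therefore close to one subspace, and the label noise is far from it. See Appendix~\ref{app:main}.
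\end{proof}

\section{Discussion}

\subsection{What the Lower Bound Measures}
Theorem~\ref{thm:lower} concerns training loss below the noise level, which is what the convergence theorem of \cite{ke} promises. It does not bound the test risk. The out-of-distribution result of \cite{ke} for attention is derived from asymmetric learning and so needs a different proof. We make no claim about whether that result is true.

\subsection{Limitations}
We determine $\log m$ up to a constant factor. The constants are not optimized, and the proof needs very large $n$. The sharp threshold is proved for $\sigma>0$ and $3\le d\le\poly(n)$. Outside this range we claim only Lemma~\ref{lem:gd}. As in the main theorem of \cite{ke}, the tokens are scalars and the output weights are $\pm1/\sqrt m$.

\section{Conclusion}

For the attention network of \cite{ke} on noisy time series, the width needed for convergence, the training time and the inverse least eigenvalue of the kernel are all $\exp(\Theta(n/\log n))$. Above this width the weights barely move, and their signs do not align with the output layer.

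\newpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Notations}

We write $\Ot$ for a nonnegative quantity bounded by $(\log n)^{O(1)}$. Open and closed complex discs are $D(w,r)$ and $\overline D(w,r)$. The product $v^\top\delta$ of complex vectors is bilinear. Zeros are counted with multiplicity. We fix
\begin{align*}
K_0:=\log^3n,\qquad M:=\lfloor n^{1/64}\rfloor,\qquad\mu:=\lceil n/\log^2n\rceil,\qquad\rho_0:=e^{-\log^2n}.
\end{align*}
Thus $n^{\Theta(\mu)}=e^{\Theta(N)}$, and $\rho_0$ is smaller than any fixed power of $1/n$.

For $z\in\CC^d$, put $Z_z(w):=\sum_{k=1}^de^{wz_k}$ and $\psi_z:=\log Z_z$. We only use derivatives of $\psi_z$, which are meromorphic. For $z=x_dx$,
\begin{align*}
g(w,x)=\psi_z'(w)/x_d,\qquad\phi(w,x)=\psi_z''(w)/x_d .
\end{align*}
Adding the same constant to all coordinates of $z$ does not change $\psi_z''$.

\section{Analytic Tools and Facts}

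\begin{fact}\label{fact:arg}
If $|\im(wz_k)|\le1$ for all $k$, then $|Z_z(w)|\ge\frac12\sum_k|e^{wz_k}|$, because $\cos1>\frac12$. Hence $|\psi_z'(w)|\le2\|z\|_\infty$ and $|\psi_z''(w)|\le6\|z\|_\infty^2$.
\end{fact}

\begin{fact}\label{fact:prod}
For $l\in[p]$, we have $\prod_{l'\in[p]\setminus\{l\}}\frac{|l-l'|}p=\frac{(l-1)!\,(p-l)!}{p^{p-1}}\ge(2e)^{-p}$.
\end{fact}

We use the following form of the inequality of Brudnyi and Ganzburg \cite{bg}. If $\mathcal Q\subset\R^q$ is a convex body, $E\subset\mathcal Q$ has positive volume, and $T$ is a real polynomial of degree at most $k$, then
\begin{align}\label{eq:bg}
\sup_{\mathcal Q}|T|\le\Big(\frac{4q\,|\mathcal Q|}{|E|}\Big)^k\sup_E|T|.
\end{align}
It extends to complex coefficients by applying it to $\re(e^{\ii\theta}T)$.

\begin{lemma}\label{lem:remez}
Let $\mathcal Q\subset\R^q$ be a cube of side $b$. Let $z^*\in\CC^q$ be within $\ell_\infty$ distance $\Lambda b$ of its center, where $\Lambda\ge1$. If $T$ is a complex polynomial of degree at most $k$, then outside a fraction $\epsilon$ of $\mathcal Q$,
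\begin{align*}
|T|\ge\Big(\frac{\epsilon}{324\,q\Lambda^2}\Big)^k|T(z^*)|.
\end{align*}
\end{lemma}

\begin{proof}
Write $z^*=z_c+z'+\ii z''$, where $z_c$ is the center and $z',z''$ are real. The polynomial $(s,t)\mapsto T(z_c+(sz'+tz'')/(4\Lambda))$ is bounded by $\sup_{\mathcal Q}|T|$ on $[-1,1]^2$. By Bernstein's growth bound, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(2|s|+1)^k$ at $s\in\CC$. Using this in each variable gives $|T(z^*)|\le(9\Lambda)^{2k}\sup_{\mathcal Q}|T|$. Now apply \eqref{eq:bg} to the sublevel set.
\end{proof}

The next lemma is a two-constants estimate for many very small discs.

\begin{lemma}\label{lem:discs}
Let $\chi$ be holomorphic near $\overline D(0,1)$, with $|\chi|\le1$ on that disc. Let $\gamma_1,\dots,\gamma_p\in\overline D(0,\frac12)$ satisfy $|\gamma_k-\gamma_l|\ge|k-l|/(4p)$. If $|\chi|\le A\le1$ on every $\overline D(\gamma_k,e^{-p})$, then $|\chi|\le A^{1/30}$ on $\overline D(0,\frac12)$.
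\end{lemma}

\begin{proof}
We may assume $A>0$. Let $b(s):=\prod_k(s-\gamma_k)/(1-\overline{\gamma_k}s)$. Take $s\in\overline D(0,1)$ outside the open small discs, and let $\gamma_k$ be the nearest center. Then $|s-\gamma_k|\ge e^{-p}$, and $|s-\gamma_l|\ge|k-l|/(8p)$ for $l\ne k$. By Fact~\ref{fact:prod},
\begin{align*}
|b(s)|\ge2^{-p}e^{-p}8^{-p}(2e)^{-p}\ge e^{-6p}.
\end{align*}
So $U:=-\log|b|/(6p)$ is harmonic and at most one outside the small discs, and it vanishes on the unit circle. The maximum principle gives $\log|\chi|\le U\log A$ in this region. For $|s|\le\frac12$ we have $|b(s)|\le(4/5)^p$, so $U(s)\ge1/30$. Inside the small discs, use $A\le A^{1/30}$.
\end{proof}

\section{Data}

Call a sample \emph{bounded} if $|x_k|,|u_k|\le B$ for all $k\in[d]$. All variances are at most two, so this fails with probability at most $4d(nd)^{-4}\le n^{-4}$. Likewise $\Pr[|y|>B]\le n^{-4}$.

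For $K\ge1$, put $s_K:=(K+1)^2B/\sigma^2$. Call a sample \emph{$K$-peaked} if it is bounded and $\sum_ke^{sx_k}\le\frac32\max_ke^{sx_k}$ for $s=\pm s_K$. Since $\sum t_k^j\le(\sum t_k)^j$ for $t_k\ge0$ and $j\ge1$, such a sample satisfies
\begin{align}\label{eq:peak}
\sum_ke^{sx_k}\le(1+2^{-j})\max_ke^{sx_k}\qquad\text{for real }j\ge1\text{ and }|s|\ge js_K.
\end{align}

\begin{lemma}\label{lem:peak}
A sample is $K$-peaked with probability at least $1-4/K-n^{-4}$.
\end{lemma}

\begin{proof}
Fix $k$, and condition on $u$ and on all $x_l$ with $l\ne k$. Put $b:=\max_{l\ne k}x_l-u_k$ and $t:=b-\xi_k$. If the sample is bounded and $x_k$ is not its largest entry, then $b\le2B$ and $t=\max_lx_l-x_k\in(0,2B]$. For such $b$ and $t$, the density $p$ of $\xi_k$ satisfies
\begin{align*}
\frac{p(b-t)}{p(b+Kt)}=\exp\Big(\frac{(K+1)t\,(2b+(K-1)t)}{2\sigma^2}\Big)\le e^{s_Kt}.
\end{align*}
The conditional expectation of $e^{-s_Kt}$ on this event is therefore at most $\int_0^\infty p(b+Kt)\,dt$. This integral is $1/K$ times the conditional probability that $x_k$ is the largest entry. Summing over $k$,
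\begin{align*}
\mathbb E\Big[\mathbf 1_{\rm bounded}\Big(\sum_ke^{s_K(x_k-\max_lx_l)}-1\Big)\Big]\le\frac1K .
\end{align*}
Apply Markov's inequality, and repeat the argument for $-x$.
\end{proof}

\begin{definition}\label{def:good}
A sample is \emph{good} if it is $K_0$-peaked, $|x_d|\ge1/K_0$, $|x_1-x_2|\ge1/K_0$, and the vector $z^0:=x_dx$ satisfies
\begin{align}\label{eq:dio}
|p(z^0_k-z^0_l)+q(z^0_k-z^0_{l'})|\ge M^{-12}
\end{align}
for all distinct $k,l,l'\le\min\{d,M^2\}$ and all integer pairs $(p,q)\ne(0,0)$ with $|p|,|q|\le M^2$. Otherwise it is \emph{bad}.
\end{definition}

\begin{lemma}\label{lem:good}
With probability $1-e^{-\Omega(\mu)}$, at most $\mu$ training samples are bad.
\end{lemma}

\begin{proof}
After division by $x_d$, condition \eqref{eq:dio} involves $O(M^{10})$ Gaussian linear forms in $x$, each of variance at least $\sigma^2$. So the probability that $|x_d|\ge1/K_0$ and \eqref{eq:dio} fails is $O(K_0M^{-2})$. The other conditions fail with probability $O(1/K_0)$. The expected number of bad samples is $O(n/\log^3n)$, and a Chernoff bound finishes the proof.
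\end{proof}

\section{Gradient Descent}\label{app:gd}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Under the softmax distribution on the entries of $x$, $g$ is the mean, $\phi$ is $x_d$ times the variance, and $\partial_w\phi$ is $x_d^2$ times the third central moment. For real $w$ this gives
\begin{align}\label{eq:moments}
|g|\le B,\qquad|\phi|\le B^3,\qquad|\partial_w\phi|\le2B^5.
\end{align}
Let $\F(w)\in\R^n$ be the vector of outputs. Its Jacobian is $\mathcal J_{ir}=a_r\phi(w_r,x_i)/\sqrt m$.

{\bf Proof of Part 1.} In the mirrored scheme, $\F(w(0))=0$. In the independent scheme, Hoeffding's inequality over the signs gives $\|\F(w(0))\|_\infty\le B^2$ with the stated probability. In both cases $L(0)\le2nB^4$.

The Hessian of $L$ is $\mathcal J^\top\mathcal J$ plus the diagonal matrix with entries $a_rm^{-1/2}\sum_i(\F_i-y_i)\partial_w\phi(w_r,x_i)$. Since $|\F_i-y_i|\le2\sqrt mB$, its norm is at most $5nB^6$ everywhere. Hence
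\begin{align}\label{eq:descent}
L(t+1)\le L(t)-\tfrac\eta2\|\nabla L(w(t))\|_2^2 .
\end{align}
By Cauchy--Schwarz, $\|w(t)-w(0)\|_2^2\le2\eta tL(0)\le t$.

{\bf Proof of Part 2.} By \eqref{eq:moments}, $\mathcal J$ is $2B^5\sqrt{n/m}$-Lipschitz. On the ball of radius $R_0:=\sqrt{\lambda m/n}/(4B^5)$ about $w(0)$, its $n$-th singular value is thus at least $\sqrt\lambda/2$. So $\|\nabla L\|_2^2\ge\lambda L/2$ on this ball. While $w(t)$ is in the ball, \eqref{eq:descent} gives
\begin{align*}
L(t+1)\le(1-\eta\lambda/4)L(t),\qquad\sqrt{L(t)}-\sqrt{L(t+1)}\ge\sqrt{\lambda/32}\,\|w(t+1)-w(t)\|_2 .
\end{align*}
The second inequality bounds the path length by $\sqrt{32L(0)/\lambda}$, which is at most $R_0$ by the condition on $m$. By induction the iterates stay in the ball. Finally, $|\partial_rL|\le B^3\sqrt{2nL/m}$ and $\sum_t\eta(1-\eta\lambda/4)^{t/2}\le8/\lambda$. Together they give the bound on each coordinate.
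\end{proof}

\section{Zeros of the Softmax Denominator}\label{app:zeros}

Throughout this appendix, $z^0=x_dx$ comes from a good sample. Put
\begin{align*}
W:=K_0s_{K_0}\log_2n=\Ot,\qquad\mathcal R:=\{w\in\CC:|w|\le2M,\ |\re w|\le W+1\}.
\end{align*}

\subsection{Location}

\begin{lemma}\label{lem:location}
Let $z\in\CC^d$ satisfy $\|z-z^0\|_\infty\le2\rho_0$. The zeros of $Z_z$ have the following properties.
\begin{itemize}
\item Part 1. For each $r>0$, there are $O(B^2r)$ zeros in $\overline D(0,r)$. Every zero with $|\zeta|\le n$ has $|\re\zeta|<W$ and $|\im\zeta|>1/(2B^2)$.
\item Part 2. For $w\in\mathcal R$, the disc $D(w,1)$ contains $\Ot$ zeros. If $0<\epsilon\le\frac12$ and $D(w,\epsilon)$ contains none, then $|Z_z(w)|\ge\epsilon^{\Ot}$.
\item Part 3. For real $|T|\le M$, there is a zero within distance $\Ot$ of $\ii T$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|z\|_\infty\le2B^2$. For $|w|\le n$, replacing $z^0$ by $z$ multiplies each term of the sum by $1+O(n\rho_0)$. By \eqref{eq:peak}, if also $|\re w|\ge W$, then one term \emph{dominates}: the moduli of the others sum to at most $2/n$ times its modulus.

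{\bf Proof of Part 1.} The count follows from Jensen's formula and $|Z_z(w)|\le e^{2B^2|w|}Z_z(0)$. Domination gives the bound on $\re\zeta$. Fact~\ref{fact:arg} gives the bound on $\im\zeta$.

{\bf Proof of Part 2.} For real $|T|\le2M$, put $w_\pm:=\pm W+\ii T$. Domination at $w_+$ gives $|Z_z(w_+)|\ge e^{-\Ot}$ and
\begin{align}\label{eq:growth}
\log|Z_z(w')/Z_z(w_+)|\le3B^2r\qquad\text{for }|w'-w_+|\le r,\ r\ge1 .
\end{align}
Take $T=\im w$, so that $D(w,1)\subset D(w_+,3W)$. Jensen's formula with $r=8W$ shows that $D(w_+,4W)$ contains $\Ot$ zeros.

Divide $Z_z/Z_z(w_+)$ by the Blaschke product of these zeros in $D(w_+,4W)$. The quotient has no zeros in that disc. Its modulus is at most $e^{\Ot}$ there and at least one at the center. By Harnack's inequality, its modulus is at least $e^{-\Ot}$ on $D(w_+,3W)$. Each Blaschke factor has modulus at least $\epsilon/(8W)$ at $w$, which proves the claim.

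{\bf Proof of Part 3.} By domination, $\psi_z'(w_+)$ and $\psi_z'(w_-)$ are within $O(B^2/n)$ of $\max_kz^0_k$ and $\min_kz^0_k$, respectively. As $|z_1^0-z_2^0|\ge K_0^{-2}$, they differ by at least $K_0^{-2}/2$. Suppose that $D(w_+,r)$ has no zeros, where $r\ge4W$. The Borel--Carath\'eodory inequality and \eqref{eq:growth} give $|\psi_z''|=O(B^2/r)$ on $\overline D(w_+,r/2)$. Integrating from $w_-$ to $w_+$ gives $r=O(WB^2K_0^2)=\Ot$.
\end{proof}

\subsection{Directions}

The gradient of a simple zero $\zeta$ with respect to $z$ is proportional to $(e^{\zeta z_k})_k$. We show that these directions are well separated.

\begin{lemma}\label{lem:directions}
Let $\|z-z^0\|_\infty\le2\rho_0$. There is a set $I\subset[d]$ with the following property. Let $v(\zeta)$ be the vector $(e^{\zeta z_k})_{k\in I}$ divided by its $\ell_2$ norm. For any two zeros $\zeta,\zeta'$ of $Z_z$ in $\overline D(0,M)$,
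\begin{align*}
\theta(\zeta,\zeta'):=\min_{|\omega|=1}\|v(\zeta)-\omega v(\zeta')\|_2\ge M^{-30}\min\{1,|\zeta-\zeta'|\}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\tau:=\zeta'-\zeta$. It suffices to show that $\theta\le M^{-30}$ implies $|\tau|=O(M^{28}\theta)$. If the entries $k$ and $l$ of $v(\zeta)$ have modulus at least $M^{-16}$, then comparing their ratio with the same ratio for $v(\zeta')$ gives $e^{\tau(z_k-z_l)}=1+O(M^{16}\theta)$. Hence
\begin{align}\label{eq:phase}
\tau(z_k-z_l)=2\pi\ii\,p_{kl}+O(M^{16}\theta)\qquad\text{for an integer }p_{kl}\text{ with }|p_{kl}|\le M^2.
\end{align}
By \eqref{eq:dio}, $|z_k-z_l|\ge M^{-12}/2$ for distinct $k,l\le\min\{d,M^2\}$. So we only need such a pair for which \eqref{eq:phase} holds with $p_{kl}=0$.

{\bf Case $d>M^2$.} By the pigeonhole principle, there are distinct $k,l\le M^2$ with $|z_k-z_l|\le1/(2M)$. Take $I=\{k,l\}$. Both entries of $v(\zeta)$ have modulus at least $1/3$. Since $|\tau(z_k-z_l)|\le1$, we get $p_{kl}=0$.

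{\bf Case $d\le M^2$.} Take $I=[d]$. Order the indices $k_1,k_2,\dots$ by decreasing $z^0_k\re\zeta$, and put $t_j:=\exp((z^0_{k_j}-z^0_{k_1})\re\zeta)$. If $|\re\zeta|\le1/(2B^2)$, then $t_3\ge1/e$. Otherwise \eqref{eq:dio} gives $1-t_2\ge M^{-12}/(4B^2)$. The equation $Z_z(\zeta)=0$ gives $t_2+dt_3\ge1-O(n\rho_0)$, so $t_3\ge M^{-14}/(8B^2)$.

In both cases the entries $k_1,k_2,k_3$ of $v(\zeta)$ have modulus at least $M^{-16}$. Eliminating $\tau$ from two instances of \eqref{eq:phase} gives
\begin{align*}
\big|p_{k_1k_3}(z^0_{k_1}-z^0_{k_2})-p_{k_1k_2}(z^0_{k_1}-z^0_{k_3})\big|=O(B^2M^{-14}+M^2\rho_0)<M^{-12}.
\end{align*}
By \eqref{eq:dio}, both integers are zero.
\end{proof}

\subsection{Motion}

\begin{lemma}\label{lem:motion}
There are $z\in\CC^d$ with $\|z-z^0\|_\infty\le\rho_0$ and $r_0\in[e^{-\Ot},\rho_0/2]$ with the following properties. Let $\zeta_1,\dots,\zeta_Q$ be the zeros of $Z_z$ in $\overline D(0,M)$. Take $I$ and $v_\ell:=v(\zeta_\ell)$ from Lemma~\ref{lem:directions}.
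\begin{itemize}
\item Part 1. We have $Q\le M^2$. These zeros are simple and are at least $e^{-\Ot}$ apart.
\item Part 2. For $\delta\in\CC^I\subset\CC^d$ with $\|\delta\|_2\le r_0$, the function $Z_{z+\delta}$ has distinct simple zeros
\begin{align*}
\zeta_\ell(\delta)=\zeta_\ell+\kappa_\ell\,v_\ell^\top\delta+O(\|\delta\|_2^2/r_0^2),\qquad\ell\in[Q],
\end{align*}
where $e^{-\Ot}\le|\kappa_\ell|\le e^{\Ot}$. All its other zeros have modulus greater than $M/2$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} On the open set where $0<|w|<2M$ and $|Z_{z^0}(w)e^{-wz^0_1}|<1$, define
\begin{align*}
\vartheta(w):=w^{-1}\log\big(1-Z_{z^0}(w)e^{-wz_1^0}\big),
\end{align*}
using the principal logarithm. Then $Z_{z^0+\vartheta(w)e_1}(w)=0$ identically, where $e_1$ is the first coordinate vector. The image under $\vartheta$ of $\{|\vartheta'|\le\rho_0/(4M)\}$ has area at most $\pi\rho_0^2/4$. Choose $b\in D(0,\rho_0)$ outside this image, and put $z:=z^0+be_1$.

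At each $\zeta_\ell$ we have $1-Z_{z^0}(\zeta_\ell)e^{-\zeta_\ell z_1^0}=e^{b\zeta_\ell}$, and $|b\zeta_\ell|\le M\rho_0$. So $\zeta_\ell$ lies in the domain of $\vartheta$, and $\vartheta(\zeta_\ell)=b$. Differentiating the identity above and using Part 1 of Lemma~\ref{lem:location},
\begin{align*}
|Z_z'(\zeta_\ell)|=|\zeta_\ell\,e^{\zeta_\ell z_1}\,\vartheta'(\zeta_\ell)|\ge e^{-\Ot}.
\end{align*}
On $\mathcal R$ we have $|Z_z'|,|Z_z''|\le e^{\Ot}$. So for some $r_1\in[e^{-\Ot},1/4]$, each $\zeta_\ell$ is the only zero in $D(\zeta_\ell,3r_1)$. Lemma~\ref{lem:location} also gives $Q=O(B^2M)\le M^2$.

{\bf Proof of Part 2.} By Part 2 of Lemma~\ref{lem:location}, $|Z_z|\ge e^{-\Ot}$ on the circles $|w-\zeta_\ell|=r_1$, and on the part of $\mathcal R\cap\overline D(0,M/2)$ outside them. Also, $|Z_{z+\delta}-Z_z|\le e^{\Ot}\|\delta\|_2$ on $\mathcal R$ when $\|\delta\|_2\le\rho_0$. Choose $r_0$ so that this difference is smaller than that lower bound whenever $\|\delta\|_2\le2r_0$.

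By Rouch\'e's theorem, each circle contains exactly one zero $\zeta_\ell(\delta)$, and this zero is holomorphic in $\delta$. There are no other zeros in $\mathcal R\cap\overline D(0,M/2)$, and Lemma~\ref{lem:location} excludes the rest of $\overline D(0,M/2)$. Implicit differentiation gives the linear term, with
\begin{align*}
\kappa_\ell=-\zeta_\ell\,\|(e^{\zeta_\ell z_k})_{k\in I}\|_2\,/\,Z_z'(\zeta_\ell).
\end{align*}
The bounds on $\kappa_\ell$ follow from the estimates above. Since $|\zeta_\ell(\delta)-\zeta_\ell|\le1$ for $\|\delta\|_2\le2r_0$, Cauchy's estimate bounds the remainder.
\end{proof}

\section{Neural Tangent Kernel}\label{app:kernel}

\subsection{Test Functions on Many Scales}

Put
\begin{align*}
J:=\Big\lfloor\frac{\log_{10}M}{16}\Big\rfloor,\qquad\nu:=\Big\lceil\frac{3n}J\Big\rceil=\Theta(N),\qquad R_j:=10^{4j}M^{1/4}\le\sqrt M\quad(j\in[J]).
\end{align*}
Let $t_l:=1+l/(3\nu)$ for $l\in[3\nu]$. The set of nodes $\Omega_1:=\{R_jt_l\}\subset(0,2\sqrt M]$ has $O(n)$ elements. For complex polynomials $P_1,\dots,P_J$ of degree less than $\nu$, define
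\begin{align}\label{eq:G}
G(\zeta):=\sum_{j=1}^J\Gamma_j(\zeta/R_j),\qquad\Gamma_j(s):=\frac{s^\nu P_j(s)}{\prod_{l=1}^{3\nu}(s-t_l)}.
\end{align}
There are $\nu J\ge3n$ free coefficients. By partial fractions, $G(\zeta)=\sum_{\omega\in\Omega_1}c_\omega/(\zeta-\omega)$, where the vector $c$ is linear in these coefficients. Write $\|P\|:=\max_{|s-\ii|\le1/4}|P(s)|$.

\begin{lemma}\label{lem:test}
Suppose that $\max_{j'}\|P_{j'}\|=\|P_j\|=1$, and put $R:=R_j$.
\begin{itemize}
\item Part 1. $\|c\|_1\le e^{O(N)}$.
\item Part 2. $|G|\le25^\nu$ on $\overline D(\ii R,R/2)$, and $|G|\ge22^{-\nu}$ at some point of $\overline D(\ii R,R/4)$.
\item Part 3. $|G'(\zeta)|\le J(80\sqrt M/|\zeta|)^\nu$ for $|\zeta|\ge M/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The maximum principle gives $|P_{j'}(s)|\le\max\{1,4|s-\ii|\}^\nu$. Part 1 follows by computing the residues and using Fact~\ref{fact:prod}. The same bound gives
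\begin{align*}
|\Gamma_{j'}(s)|\le\begin{cases}(48|s|)^\nu,&|s|\le1/2,\\24^\nu,&|s-\ii|\le1/2,\\(40/|s|)^\nu,&|s|\ge4.\end{cases}
\end{align*}
On $\overline D(\ii R,R/2)$, every term of \eqref{eq:G} with $j'\ne j$ is therefore at most $125^{-\nu}$ in modulus. At a point $s$ where $\|P_j\|$ is attained, $|s|\ge3/4$ and $|s-t_l|\le5/2$, so $|\Gamma_j(s)|\ge21^{-\nu}$. This proves Part 2. Part 3 follows from the third case and Cauchy's estimate on $D(\zeta,|\zeta|/2)$.
\end{proof}

\subsection{The Zeros Cannot Cancel}

For $c\in\CC^{\Omega_1}$, put $\Psi_c(z):=\sum_{\omega\in\Omega_1}c_\omega\psi_z''(\omega)$.

\begin{proposition}\label{prop:key}
Let $z^0$ come from a good sample, and let $V\subset\R^{\Omega_1}$ be a subspace of dimension at most $n$. There are a unit vector $c\in\CC^{\Omega_1}$ with $c^\top V=0$ and a point $z^*\in\CC^d$ such that
\begin{align*}
\|z^*-z^0\|_\infty\le2\rho_0,\qquad|\Psi_c(z^*)|\ge e^{-O(N)}.
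\end{align*}
\end{proposition}

\begin{proof}
Take $z,r_0,\zeta_\ell,v_\ell,\kappa_\ell$ from Lemma~\ref{lem:motion}, and put $k_0:=M^{61}$. Let $\rho:=\exp(-\log^{C'}n)\le r_0$, where $C'$ is a large constant. None of the quantities $\Ot$ below depends on $C'$.

{\bf Step 1: Choice of $G$.} Require that $c^\top V=0$ and that $G$ vanish to order $k_0+1$ at every $\zeta_\ell$. These are at most $n+M^2(k_0+1)\le2n$ linear conditions, so there is a nonzero solution $(P_j)$. Normalize it as in Lemma~\ref{lem:test}. By Part 1 of that lemma, it suffices to prove the claim for this $c$ and then rescale it to unit length.

For any $z'$, the function $Z_{z'}$ is entire of order at most one. Hadamard's factorization gives $\psi_{z'}''(w)=-\sum_\zeta(w-\zeta)^{-2}$, summed over its zeros. Hence $\Psi_c(z')=\sum_\zeta G'(\zeta)$. Group the zeros beyond $M/2$ into dyadic annuli, and use Part 1 of Lemma~\ref{lem:location} and Part 3 of Lemma~\ref{lem:test}. These zeros contribute at most $M^{-\nu/3}=e^{-\Omega(n)}$ in total absolute value. Therefore
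\begin{align}\label{eq:sum}
\Big|\Psi_c(z+\rho\delta)-\sum_{\ell=1}^QG'(\zeta_\ell(\rho\delta))\Big|\le e^{-\Omega(n)}\qquad\text{for }\delta\in\CC^I,\ \|\delta\|_2\le1.
\end{align}

{\bf Step 2: One term is large.} Let $p:=\lfloor M^{1/8}\rfloor$ and $\chi(s):=25^{-\nu}G(\ii R+sR/2)$. Since $R\ge M^{1/4}$, Part 3 of Lemma~\ref{lem:location} gives, for each $k\in[p]$, a zero $\ii R+\gamma_kR/2$ with $|\gamma_k-\ii k/(3p)|\le1/(100p)$. These zeros are among the $\zeta_\ell$, and the $\gamma_k$ satisfy the hypothesis of Lemma~\ref{lem:discs}.

That lemma and Part 2 of Lemma~\ref{lem:test} show that $|G|\ge e^{-O(N)}$ at a point of some disc $\overline D(\zeta_\ell,Re^{-p}/2)$. Since $G(\zeta_\ell)=0$, we also have $|G'|\ge e^{-O(N)}$ at a point of this disc.

For every $\ell$, expand
\begin{align*}
h_\ell(t):=G'(\zeta_\ell+\kappa_\ell\rho t)=\sum_{k\ge k_0}b_{\ell,k}t^k,\qquad A:=\sup_{\ell,k}|b_{\ell,k}|.
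\end{align*}
For large $C'$ and $|t|\le3$, the argument of $G'$ is at least $1/(4B^2)$ away from the real axis. So $|h_\ell(t)|\le16B^4\|c\|_1$, and $|b_{\ell,k}|\le e^{O(N)}3^{-k}$. On the other hand, $Re^{-p}\le|\kappa_\ell|\rho$, and $|h_\ell|\le2A$ on $\overline D(0,\frac12)$. The previous paragraph thus gives $A\ge e^{-O(N)}$. It follows that $A=|b_{\ell_*,k}|$ for some $\ell_*$ and some $k$ with $k_0\le k=O(N)$. Fix this pair. In particular $k\le n$.

{\bf Step 3: Linearization.} Let $\|\delta\|_2\le1-1/n$. By Lemma~\ref{lem:motion},
\begin{align*}
G'(\zeta_\ell(\rho\delta))=h_\ell(v_\ell^\top\delta+\epsilon_\ell),\qquad|\epsilon_\ell|\le\rho e^{\Ot}\le\frac1{2n}.
\end{align*}
Also $|h_\ell'(t)|\le4n^2A$ for $|t|\le1-1/(2n)$. So \eqref{eq:sum} gives
\begin{align}\label{eq:linear}
\Big|\Psi_c(z+\rho\delta)-\sum_\ell h_\ell(v_\ell^\top\delta)\Big|\le A\rho e^{\Ot}+e^{-\Omega(n)}.
\end{align}
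The homogeneous part of degree $k$ of the sum in \eqref{eq:linear} is $S(\delta):=\sum_\ell b_{\ell,k}(v_\ell^\top\delta)^k$. Let $\|S\|_*$ be the maximum of $|S|$ on the unit ball of $\CC^I$. Cauchy's estimate gives
\begin{align}\label{eq:homog}
\max_{\|\delta\|_2\le1-1/n}\Big|\sum_\ell h_\ell(v_\ell^\top\delta)\Big|\ge(1-1/n)^k\|S\|_*\ge\tfrac14\|S\|_* .
\end{align}

{\bf Step 4: Isolating the large term.} Let $\mathcal C:=\{\ell\ne\ell_*:|\zeta_\ell-\zeta_{\ell_*}|<1\}$ and $q:=|\mathcal C|$. By Lemma~\ref{lem:location}, $q=\Ot$. Put $\theta_\ell:=\theta(\zeta_\ell,\zeta_{\ell_*})$, so that $|v_\ell^\top\overline{v_{\ell_*}}|=1-\theta_\ell^2/2$.

For $\ell\in\mathcal C$, let $\varpi_\ell$ be the normalized projection of $\overline{v_{\ell_*}}$ onto the orthogonal complement of $\overline{v_\ell}$. By Lemmas~\ref{lem:directions} and~\ref{lem:motion},
\begin{align*}
v_\ell^\top\varpi_\ell=0,\qquad|v_{\ell_*}^\top\varpi_\ell|\ge\theta_\ell/\sqrt2\ge e^{-\Ot}.
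\end{align*}
For $\ell\notin\mathcal C\cup\{\ell_*\}$ we have $\theta_\ell\ge M^{-30}$. As $k-q\ge M^{61}/2$, this gives $|v_\ell^\top\overline{v_{\ell_*}}|^{k-q}\le e^{-M/4}$.

Differentiate $S$ once along each $\varpi_\ell$, $\ell\in\mathcal C$, and evaluate at $\overline{v_{\ell_*}}$. The terms in $\mathcal C$ vanish. The other terms share the factor $k(k-1)\cdots(k-q+1)\ge1$. By Cauchy's estimate with radius $1/n$, each derivative multiplies the maximum on the unit ball by at most $en$. Hence
\begin{align*}
(en)^q\|S\|_*\ge A\Big(\prod_{\ell\in\mathcal C}|v_{\ell_*}^\top\varpi_\ell|-M^2e^{-M/4}\Big)\ge Ae^{-\Ot}.
\end{align*}
So $\|S\|_*\ge Ae^{-\Ot}$. For large $C'$, the error in \eqref{eq:linear} is at most $\|S\|_*/8$. By \eqref{eq:homog}, some $z^*=z+\rho\delta$ has $|\Psi_c(z^*)|\ge\|S\|_*/8\ge e^{-O(N)}$.
\end{proof}

\subsection{Distance to a Fixed Subspace}

Put $\Phi(x):=(\phi(\omega,x))_{\omega\in\Omega_1}$. Let $\pi(x)=(\pi_j(x))_{0\le j<\mu}$ list the first $\mu$ Taylor coefficients of $w\mapsto\phi(w,x)$ at zero.

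\begin{lemma}\label{lem:distance}
There is a constant $C_2$ such that one sample satisfies the following.
\begin{itemize}
\item Part 1. For every fixed subspace $V\subset\R^{\Omega_1}$ of dimension at most $n$,
\begin{align*}
\Pr[\text{the sample is good and }\dist(\Phi(x),V)\le e^{-C_2N}]\le2n^{-3}.
\end{align*}
\item Part 2. For every fixed proper subspace $V\subset\R^\mu$,
\begin{align*}
\Pr[\text{the sample is bounded and }\dist(\pi(x),V)\le e^{-C_2N}]\le2n^{-3}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Condition on $u$ and $x_d$, with values that allow a good sample. The variables $z_k=x_dx_k$, $k<d$, are then independent Gaussians. Their means are at most $B^2$ in modulus and their variances are at least $\sigma^2/K_0^2$. Partition $\R^{d-1}$ into cubes of side $\rho_0$. Let $\mathcal Q$ be a cube containing the first $d-1$ coordinates of a good point $z^0$. The log-density varies by at most $d\rho_0\Ot\le\log2$ on $\mathcal Q$.

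Take $c$ and $z^*$ from Proposition~\ref{prop:key}. After shifting all coordinates of $z^*$ by a constant, we may assume that $z_d^*=z_d^0$ and $\|z^*-z^0\|_\infty\le4\rho_0$. Keep the last coordinate fixed. By Fact~\ref{fact:arg}, $\Psi_c$ is holomorphic and bounded by $n$ on $\|z-z^0\|_\infty\le1/M$. Its Taylor polynomial $T$ of degree $\mu$ at $z^0$ therefore satisfies
\begin{align*}
|\Psi_c-T|\le2n(4M\rho_0)^{\mu+1}=e^{-\Omega(n)}\qquad\text{on }\|z-z^0\|_\infty\le4\rho_0.
\end{align*}
Apply Lemma~\ref{lem:remez} with $\Lambda=5$ and $\epsilon=n^{-3}$. Outside a fraction $n^{-3}$ of $\mathcal Q$,
\begin{align*}
|\Psi_c|\ge n^{-O(\mu)}e^{-O(N)}-e^{-\Omega(n)}\ge e^{-O(N)}.
\end{align*}
The exceptional part has probability at most $2n^{-3}\Pr[\mathcal Q]$. For real $z=x_dx$ we have $|\Psi_c(z)|=|x_d|\,|c^\top\Phi(x)|\le B\dist(\Phi(x),V)$. Summing over the cubes proves the claim.

{\bf Proof of Part 2.} We have $\pi_j(x)=x_d^{j+1}\,{\rm cum}_{j+2}(x)/j!$, where ${\rm cum}_k(x)$ is the $k$-th cumulant of a uniformly chosen entry of $x$. So $\pi_j$ is a homogeneous polynomial of degree $2j+3$. Its coefficient of $x_1^{j+2}x_d^{j+1}$ is ${\rm cum}_{j+2}(e_1)/j!$. With $X:=e^s/(d-1)$, induction gives
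\begin{align*}
\partial_s^{j+2}\log(d-1+e^s)=\frac{XE_j(X)}{(1+X)^{j+2}},
\end{align*}
where $E_0=1$ and $E_{j+1}=(1-(j+1)X)E_j+X(1+X)E_j'$. The integer polynomial $E_j$ has degree $j$, constant term $1$ and leading coefficient $\pm1$. Its only possible rational roots are $\pm1$. Since $d\ge3$, the number
\begin{align*}
d^{j+2}\,{\rm cum}_{j+2}(e_1)=(d-1)^{j+1}E_j\big(1/(d-1)\big)
\end{align*}
is a nonzero integer.

Take a unit vector $c\perp V$, and put $T:=c^\top\pi$. The $\pi_j$ have distinct degrees, so $T$ has a coefficient of modulus at least $\mu^{-1/2}d^{-\mu-1}/\mu!\ge e^{-O(N)}$. By Cauchy's estimate, $|T(z^*)|\ge e^{-O(N)}$ at some $z^*$ in the closed unit polydisc.

Condition on $u$, with $|u_k|\le B$ for $k\in[d]$. Partition $\R^d$ into cubes of side $1/(nd)$. On each cube that meets $[-B,B]^d$, the density of $x$ varies by a factor of at most two. Apply Lemma~\ref{lem:remez} with degree $2\mu+1$, $\Lambda=(B+2)nd$ and $\epsilon=n^{-3}$. It gives $\dist(\pi(x),V)\ge|T(x)|\ge e^{-O(N)}$ outside a fraction $n^{-3}$ of the cube. Sum over the cubes as before.
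\end{proof}

\subsection{Lower Bound on the Least Eigenvalue}

For $\alpha\in\R^n$, put $\chi_\alpha(w):=\sum_i\alpha_i\phi(w,x_i)$.

\begin{lemma}\label{lem:nodes}
There are a constant $C_3$ and a deterministic set $\Omega\subset(0,2\sqrt M]$ of $O(n)$ nodes such that, with probability $1-O(n^{-2})$, all samples are bounded and
\begin{align*}
\max_{\omega\in\Omega}|\chi_\alpha(\omega)|\ge e^{-C_3N}\|\alpha\|_2\qquad\text{for all }\alpha\in\R^n.
\end{align*}
\end{lemma}

\begin{proof}
For each $i$, condition on the other samples and apply Lemma~\ref{lem:distance}. In Part 1 use the span of all $\Phi(x_j)$ with $j\ne i$. In Part 2 use the span of $\pi(x_j)$ over bad $j\ne i$, whenever that span is proper. With Lemma~\ref{lem:good} and a union bound, the following hold with probability $1-O(n^{-2})$.
\begin{itemize}
\item All samples are bounded, and at most $\mu$ are bad.
\item For every good $i$ and every $\alpha$, $|\alpha_i|\le e^{C_2N}\|\sum_j\alpha_j\Phi(x_j)\|_2$.
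\item For every $\alpha$ supported on the bad samples, $\|\alpha\|_\infty\le e^{C_2N}\|\sum_j\alpha_j\pi(x_j)\|_2$.
\end{itemize}
The last item uses that a bad sample leaves at most $\mu-1$ other bad samples.

Let $\Omega_2:=\{l\tau/(2\mu):l\in[2\mu]\}$, where $\tau:=n^{-C'}$ and $C'$ is a large constant. Suppose that $\alpha$ is supported on the bad samples and $\|\alpha\|_\infty=1$. Let $T$ be the Taylor polynomial of $\chi_\alpha$ at zero of degree $2\mu-1$. One of its first $\mu$ coefficients has modulus at least $n^{-O(\mu)}$, so $\max_{|w|\le\tau}|T|\ge\tau^\mu n^{-O(\mu)}$. Lagrange interpolation and Fact~\ref{fact:prod} give
\begin{align*}
\max_{\Omega_2}|T|\ge\frac{\max_{|w|\le\tau}|T|}{2\mu(4e)^{2\mu}}\ge\tau^\mu n^{-O(\mu)},
\end{align*}
with a constant independent of $C'$. By Fact~\ref{fact:arg}, $|\chi_\alpha|\le n^2$ on $|w|\le B^{-2}$, so $|\chi_\alpha-T|\le2n^2(B^2\tau)^{2\mu}$ on $\Omega_2$. For large $C'$ this is less than half of the preceding lower bound. Thus
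\begin{align}\label{eq:bad}
\max_{\Omega_2}|\chi_\alpha|\ge e^{-O(N)}\|\alpha\|_\infty\qquad\text{for }\alpha\text{ supported on the bad samples}.
\end{align}

Put $\Omega:=\Omega_1\cup\Omega_2$. For general $\alpha$, let $\epsilon:=\max_\Omega|\chi_\alpha|$, and split $\alpha=\alpha_{\rm good}+\alpha_{\rm bad}$. The second item gives $\|\alpha_{\rm good}\|_\infty\le e^{O(N)}\epsilon$. By \eqref{eq:moments}, $\max_{\Omega_2}|\chi_{\alpha_{\rm bad}}|\le e^{O(N)}\epsilon$. Then \eqref{eq:bad} gives $\|\alpha_{\rm bad}\|_\infty\le e^{O(N)}\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kernel}]
Put $s:=e^{-C_3N}$, and surround each node of $\Omega$ by an interval of radius $s/(4B^5\sqrt n)$. The nodes are at most $2\sqrt M$ and $M\le N$, so all these intervals have standard Gaussian mass at least some $p_0\ge e^{-O(N)}$. In both schemes the first $\lfloor m/2\rfloor$ weights are independent. If $m\ge n/p_0$, a Chernoff bound shows that every interval contains at least $mp_0/5$ of them, with probability $1-e^{-\Omega(n)}$.

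Assume this event and that of Lemma~\ref{lem:nodes}. For a unit vector $\alpha$, the function $\chi_\alpha$ is $2B^5\sqrt n$-Lipschitz by \eqref{eq:moments}. So $|\chi_\alpha|\ge s/2$ on one of the intervals, and
\begin{align*}
\alpha^\top H\alpha=\frac1m\sum_{r=1}^m\chi_\alpha(w_r(0))^2\ge\frac{p_0s^2}{20}.
\end{align*}
Choose $C_1$ so that $e^{C_1N}\ge\max\{n/p_0,\ 20/(p_0s^2)\}$.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{All Heads Lie near One Subspace}

For real $w$, put $\mathbf g(w):=(g(w,x_i))_{i\in[n]}$. Then $\mathbf g'(w)=(\phi(w,x_i))_{i\in[n]}$.

\begin{lemma}\label{lem:rank}
There is a constant $c>0$ such that, with probability $1-e^{-\Omega(n)}$, some orthogonal projection $\Pi$ of $\R^n$ of rank at least $n/4$ satisfies
\begin{align*}
\|\Pi\mathbf g(w)\|_2\le e^{-cN},\qquad\|\Pi\mathbf g'(w)\|_2\le e^{-cN}\qquad\text{for all }w\in\R.
\end{align*}
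This event and $\Pi$ depend only on the pairs $(u_i,x_i)$.
\end{lemma}

\begin{proof}
Call a sample \emph{regular} if it is $40$-peaked and $\sigma/20\le|x_d|\le10$. By Lemma~\ref{lem:peak}, the Gaussian density bound and Chebyshev's inequality, this fails with probability at most $0.1+n^{-4}+0.04+0.02<1/4$. So at least $n/2$ samples are regular, with probability $1-e^{-\Omega(n)}$.

Put $W_0:=20s_{40}/\sigma=O(B)$. For a regular sample, Fact~\ref{fact:arg} and \eqref{eq:peak} show that $g(\cdot,x)$ is holomorphic and bounded by $3B$ on
\begin{align*}
\mathcal G:=\{|\im w|<1/(10B)\}\cup\{|\re w|>W_0\}.
\end{align*}
Cover $[-nW_0,nW_0]$ by intervals $[w_0-r,w_0+r]$ with $D(w_0,4r)\subset\mathcal G$. Use $r=1/(40B)$ when $|w_0|\le2W_0$, and $r=|w_0|/8$ otherwise. This takes $q=O(W_0B+\log n)=O(\log n)$ intervals, and they do not depend on the sample.

Let $k:=\lfloor n/(5q)\rfloor=\Omega(N)$. The first $k$ terms of the Taylor series of $g(\cdot,x)$ at $w_0$ approximate it within $6B2^{-k}$ on $D(w_0,2r)$. By Cauchy's estimate, their derivative approximates $\phi(\cdot,x)$ within $O(B^22^{-k})$ on the interval. For $|w|\ge nW_0$, \eqref{eq:peak} shows that $g(w,x)$ is within $O(B2^{-n})$ of its limit at the corresponding infinity, and that $|\phi(w,x)|=O(B^22^{-n})$.

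Each Taylor coefficient and each of the two limits defines a vector indexed by the regular samples. These vectors span a space $U$ of dimension at most $qk+2\le n/4$. Let $\Pi$ project onto the vectors that are supported on the regular samples and orthogonal to $U$. Its rank is at least $n/4$, and both norms in the statement are $O(\sqrt nB^22^{-k})\le e^{-cN}$.
\end{proof}

\subsection{Lower Bounds on Width and Time}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Pi$ and $c$ from Lemma~\ref{lem:rank}. The label noise is independent of the pairs $(u_i,x_i)$ and of the initialization. Given these, $\sigma^{-2}\|\Pi y\|_2^2$ and $\sigma^{-2}\|\Pi(y-\F(w(0)))\|_2^2$ are noncentral chi-square variables with at least $n/4$ degrees of freedom. Each stochastically dominates the central one. So with probability $1-e^{-\Omega(n)}$,
\begin{align*}
\|\Pi y\|_2\ge\sigma\sqrt{n/8},\qquad\|\Pi(y-\F(w(0)))\|_2\ge\sigma\sqrt{n/8}.
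\end{align*}
With probability $1-O(n^{-2})$, the data are also bounded by $B$ and Part 1 of Lemma~\ref{lem:gd} holds.

{\bf Proof of Part 1.} For all $w$ and $a$, we have $\|\Pi\F(w)\|_2\le\sqrt m\,e^{-cN}\le1$. Hence
\begin{align*}
L(w)\ge\tfrac12\big(\sigma\sqrt{n/8}-1\big)^2\ge\sigma^2n/20 .
\end{align*}

{\bf Proof of Part 2.} Integrating $\mathbf g'$ from $w_r(0)$ to $w_r(t)$ gives
\begin{align*}
\|\Pi(\F(w(t))-\F(w(0)))\|_2\le\frac{e^{-cN}}{\sqrt m}\|w(t)-w(0)\|_1\le e^{-cN}\sqrt t\le1 .
\end{align*}
Conclude as in Part 1.

{\bf Proof of Part 3.} A unit vector $\alpha$ in the range of $\Pi$ satisfies $\alpha^\top H\alpha=\frac1m\sum_r\langle\alpha,\mathbf g'(w_r(0))\rangle^2\le e^{-2cN}$. This also completes the proof of Theorem~\ref{thm:kernel}.
\end{proof}

\subsection{Convergence and Signs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Proof of Part 1.} Take $C:=5C_1$. With probability $1-O(n^{-2})$, the data are bounded by $B$, we have $\lambda\ge e^{-C_1N}$, and the conclusions of Lemma~\ref{lem:gd} hold. For $m\ge e^{CN}$ and large $n$,
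\begin{align*}
m\ge2^{10}B^{14}n^2\lambda^{-2},\qquad\frac\lambda4\ge e^{-CN},\qquad\frac{16B^5n}{\lambda\sqrt m}\le m^{-1/4}.
\end{align*}
Part 2 of Lemma~\ref{lem:gd} gives both bounds.

{\bf Proof of Part 2.} Given $a_r$, the variable $a_rw_r(0)$ is standard Gaussian. Its sign agrees with that of $a_rw_r(t)$ for all $t$, unless Part 1 fails or $|w_r(0)|\le m^{-1/4}$. Given $a_r$, these two events have probability at most $2/n$ and $m^{-1/4}$. Therefore
\begin{align*}
\Big|\Pr[a_rw_r(t)>0\mid a_r]-\frac12\Big|\le\frac2n+m^{-1/4}=O(1/n),
\end{align*}
as claimed.
\end{proof}

\end{document}
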